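\documentclass[reprint,aps]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\def\tr{\mathrm{tr}}
\def\ch{{\cal C}_H}
\def\N{{\cal N}}
\def\M{{\cal M}}
\def\G{{\cal G}}
\def\X{{\cal X}}
\def\Y{{\cal Y}}
\def\Ex{\mathbb{E}}

\begin{document}

\title{Non-convexity of the environment-assisted capacity of channels with classical input and output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mixing two classical channels never yields more than their average capacity. Elkouss and Strelchuk used dense coding to show that this fails for quantum channels whose environment is prepared by a passive helper. We show that it fails even when sender and receiver are both classical, so that the input only selects a measurement of the environment. For every $m\geq2$ there are two such channels with $m$-bit inputs, each of environment-assisted capacity $O(\log m)$, whose mixture with weights $p$ and $1-p$ has capacity at least $p(1-p)m$. One use of each transmits $m$ bits without error. Among channels with $m$-bit classical input and classical output, and to leading order in $m$, this violation of additivity is the largest possible and this violation of convexity is within a factor of two of the largest possible. If only the channel of weight $p$ is limited to $m$ input bits, the largest non-convexity gap is $pm$ to leading order, for every fixed $p$.
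\end{abstract}
\maketitle

\section{Introduction}

The noise of a channel comes from the state of its environment. In the model of passive environment assistance~\cite{KMWY14,KMWY16}, a helper chooses this state for all uses of the channel at once. The helper does not know the message and shares no entanglement with the sender or the receiver. The best rate of classical communication is the environment-assisted capacity $\ch$.

For a classical environment, $\ch$ is a maximum of Shannon capacities, and it is convex and additive. For a quantum environment it is neither. Karumanchi, Mancini, Winter and Yang~\cite{KMWY16} proved non-additivity. Elkouss and Strelchuk~\cite{ES16} proved that the gap
\begin{align}
\Delta_p(\N_1,\N_2)={}&\ch\big(p\N_1+(1-p)\N_2\big)\nonumber\\
&-p\,\ch(\N_1)-(1-p)\,\ch(\N_2)
\end{align}
can be positive, and they obtained the same conclusion for the private capacity.

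Both results on $\ch$ rest on dense coding. One channel carries half of an entangled pair from the helper to the receiver, and the other lets the sender act on the second half. The receiver then measures two quantum outputs jointly. The mixture in~\cite{ES16} has at most twice the average capacity of its components. The related examples for multiple-access channels~\cite{CH09,GH10} also deliver entanglement to the receiver.

Here we ask how much non-convexity is left if the input and the output are both classical. We say that such a channel has \emph{classical terminals}. Its users see a classical channel with correlated noise, and only the source of the noise is quantum.

We find that the capacity of a mixture can be exponentially larger than the capacities of its components. We also prove upper bounds for all channels with classical terminals, which show that our examples leave little room for improvement. Table~\ref{tab} compares the two. As a further consequence, both components can have arbitrarily small capacity while the mixture has arbitrarily large capacity. To our knowledge, neither non-convexity nor non-additivity of $\ch$ was known for classical terminals.

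\begin{table}
\begin{center}
\begin{tabular}{c|c|c|c}
Gap & Limited & Attained & Upper bound\\
\hline
additivity & both & $m-O(\log m)$ & $m$\\
$\Delta_p$ & both & $p(1-p)m-O(\log m)$ & $\min\{p,1-p\}m$\\
$\Delta_p$ & $\N_1$ & $pm-O_p(\log^2m)$ & $pm$
\end{tabular}
\caption{Violations of additivity and convexity of $\ch$ for classical terminals. The second column lists the channels that are limited to $m$ input bits. The outputs and the environment are finite and may be larger than the input.}
\label{tab}
\end{center}
\end{table}

Entanglement is known to be useful in neighbouring settings. Entangled probes improve quantum reading~\cite{LP16}, and they improve phase estimation even with local detectors~\cite{GLM06}. Entangled senders can raise the capacity of a classical multiple-access channel with state by an unbounded factor~\cite{YJ26}. Those results compare an entangled strategy with an unentangled one. In $\Delta_p$, all three capacities allow the helper to entangle any number of uses. Most of our work therefore goes into showing that this entanglement does little for either component alone.

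The two components are nearly useless for different reasons. One is protected by monogamy of entanglement, and the other by a R\'enyi entropy estimate. This division is borrowed from the non-additivity proofs for the private capacity~\cite{LWZG09,SS09}, which underlie~\cite{ES16}; that capacity has since been superactivated~\cite{ZW26,UHE26}. Our channels and both capacity bounds are different from the ones used there.

\section{Communication tasks}

A channel $\N$ with classical terminals has finite alphabets $\X$ and $\Y$ and a finite-dimensional environment $E$. The letter $x\in\X$ selects a measurement $\{N(y|x)\}_{y\in\Y}$ of $E$, and the receiver obtains the outcome. This is the special case of the model of~\cite{KMWY16,ES16} given by the isometry
\begin{equation}
\ket{x}^A\ket{\psi}^E\mapsto\sum_y\ket{y}^B\otimes\Big(\ket{x,y}\otimes\sqrt{N(y|x)}\ket{\psi}\Big)^F ,
\end{equation}
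where $F$ is discarded. Two channels with the same $\X$ and $E$ are mixed by mixing their measurement operators. The mixture is flagged if the two channels have disjoint sets of outputs.

For $n$ uses the helper prepares a state $\eta$ on $E^{\otimes n}$. An input string $x$ then gives the output string $y$ with probability
\begin{equation}
P(y|x)=\tr\Big[\eta\bigotimes_{i=1}^nN(y_i|x_i)\Big].
\end{equation}
Let $\ch^{(1)}(\N^{\otimes n})$ be the maximum of $I(X;Y)$ over $\eta$ and over distributions of the input string. This quantity is superadditive, and the capacity is~\cite[Theorem 2]{KMWY16}
\begin{equation}
\label{eq:cap}
\ch(\N)=\lim_{n\to\infty}\frac{\ch^{(1)}(\N^{\otimes n})}{n}=\sup_n\frac{\ch^{(1)}(\N^{\otimes n})}{n}.
\end{equation}
Logarithms are to base two, and $0<p<1$ throughout. A helper restricted to fully separable states achieves only $\ch^{(1)}(\N)$, which is a maximum of convex functions of $\N$. Any non-convexity is therefore due to entanglement in the environment.

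For $S\subseteq[n]=\{1,\dots,n\}$ we write $x_S$ for the restriction of $x$ to $S$. We often use \emph{no-signalling} in the following form. The distribution of $Y_S$ depends only on the measurements selected in $S$. Given these measurements and their outcomes, the other uses act on a state that does not depend on the other inputs.

Finally, we say that a channel \emph{reads $m$ bits} if its letters select at most $2^m$ different measurements. This holds in particular if $|\X|=2^m$.

\section{Classical environment-assisted capacity}

We begin with the two channels. Fix integers $m\geq1$ and $R\geq2$, and put
\begin{equation}
K=2^m,\quad L=(2K)^R,\quad d=L^8,\quad \gamma=64\log d .
\end{equation}
The input alphabet is $\X=\{0,1\}^m$. The environment $E=(\mathbb C^d)^{\otimes R}$ consists of $R$ systems that we call ports and label by $\mathbb Z_R$.

To each $x\in\X$ we assign an orthonormal basis $\{\ket{e_{y|x}}\}_y$ of $\mathbb C^d$, indexed by the field $\mathbb F_d$. We need two uncertainty relations. The first concerns pairs of bases:
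\begin{equation}
\label{eq:overlap}
|\braket{e_{y|x}}{e_{y'|x'}}|\leq L^{-2}\qquad\text{for }x\neq x'.
\end{equation}
The second concerns all bases together. For all weights $w(x,y)\in[0,1]$ with $\sum_{x,y}w(x,y)\leq d/\gamma$,
\begin{equation}
\label{eq:lists}
\Big\|\sum_{x,y}w(x,y)\proj{e_{y|x}}\Big\|\leq4 .
\end{equation}
Random bases satisfy both with positive probability (Appendix~\ref{ap:bases}). We fix one such choice.

The first channel, $\N_1$, picks a uniformly random port $j$ and measures it in the basis $\{\ket{e_{y|x}}\}_y$. It outputs $(j,y)$ and discards the other ports.

The second channel, $\N_2$, measures every port in the complex conjugate basis $\{\ket{\bar e_{y|x}}\}_y$ and hashes the outcomes $y_r$. Fix a surjective $\mathbb F_2$-linear map $\mathbb F_d\to\{0,1\}^m$, and let $h_a(y)$ be the image of the product $ay$. For uniform $a\in\mathbb F_d$ and $y\neq y'$,
\begin{equation}
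\label{eq:hash}
\Pr[h_a(y)=h_a(y')]=1/K .
\end{equation}
At each use, $\N_2$ draws independent uniform seeds $a_r$ and outputs
\begin{equation}
(a_r,z_r)_{r\in\mathbb Z_R},\qquad z_r=h_{a_r}(y_r)\oplus x .
\end{equation}
The two channels have disjoint sets of outputs. The environment has $O(R^2m)$ qubits and the outputs have $O(R^2m)$ bits.

Our main result is that, for all $m\geq1$ and $R\geq2$, these channels satisfy
\begin{align}
\ch(\N_1)&\leq \frac{5m}{R}+4\log R+\log(m+1)+11,\label{eq:c1}\\
\ch(\N_2)&\leq 4\log R+2\log(m+1)+1,\label{eq:c2}
\end{align}
whereas
\begin{align}
\ch(\N_1\otimes\N_2)&\geq m,\label{eq:prod}\\
\ch\big(p\N_1+(1-p)\N_2\big)&\geq p(1-p)m.\label{eq:mix}
\end{align}

The converse bounds \eqref{eq:c1} and \eqref{eq:c2} are proved in Appendices~\ref{ap:one} and~\ref{ap:two}. The idea behind \eqref{eq:c1} is that an outcome is informative only if it can be predicted from the input string and the other outcomes. The ports of the other uses can be shared among $R$ observers, each of whom predicts as well as the receiver. By \eqref{eq:lists}, only a few of them can succeed if they try different bases. The idea behind \eqref{eq:c2} is that \eqref{eq:overlap} guarantees a fraction of the entropy of the raw outcomes, however the ports are entangled. Hashing turns this entropy into a pad that hides $x$.

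Let us prove the achievable rates. Consider two uses. For every $r$, the helper prepares port $r$ of the first use and port $r$ of the second use in the state
\begin{equation}
\ket{\Phi}=\frac1{\sqrt d}\sum_y\ket{y}\ket{y}=\frac1{\sqrt d}\sum_y\ket{e_{y|x}}\ket{\bar e_{y|x}} .
\end{equation}
The second equality holds for every $x$, and $\ket\Phi$ is symmetric under exchange of its halves. The sender enters the same uniformly random $x$ in both uses.

Suppose that $\N_1$ acts in one use, with output $(j,y)$, and $\N_2$ acts in the other. Then $y_j=y$ with certainty, and the receiver computes
\begin{equation}
\label{eq:decode}
x=z_j\oplus h_{a_j}(y).
\end{equation}
This proves \eqref{eq:prod}, with zero error. In two uses of the mixture the channels differ with probability $2p(1-p)$. This event is independent of $x$ and is visible to the receiver. The mutual information is thus at least $2p(1-p)m$, which proves \eqref{eq:mix}.

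To compare the bounds, take $R=m\geq2$. Both \eqref{eq:c1} and \eqref{eq:c2} are then at most
\begin{equation}
\beta=6\log(m+1)+16,
\end{equation}
and we obtain
\begin{gather}
\Delta_p(\N_1,\N_2)\geq p(1-p)m-\beta,\label{eq:gap}\\
\ch(\N_1\otimes\N_2)-\ch(\N_1)-\ch(\N_2)\geq m-2\beta.\label{eq:addgap}
\end{gather}
For every $p$, convexity fails once $m$ is large enough. At $p=1/2$ it suffices that $m\geq260$.

\section{Maximal non-convexity}

We next show how close these gaps are to the largest possible. Let $\M_1$ and $\M_2$ be any two channels with classical terminals. If $\M_1$ reads $m$ bits, then
\begin{align}
\ch(\M_1\otimes\M_2)&\leq m+\ch(\M_2),\label{eq:up1}\\
\ch\big(p\M_1+(1-p)\M_2\big)&\leq pm+(1-p)\ch(\M_2).\label{eq:up2}
\end{align}
Moreover, if the mixture has alphabets $\X,\Y$ and environment $E$, then
\begin{equation}
\label{eq:up3}
\Delta_p\leq\min\{p,1-p\}\,\log\min\{|\X|,|\Y|,|E|\}.
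\end{equation}
The proofs are in Appendix~\ref{ap:up}. The case $m=0$ shows that a partner which ignores its input is of no use here. The SWAP channel of~\cite{KMWY16,ES16} is such a partner, so those examples cannot be adapted by measuring each output separately.

By \eqref{eq:up1}, the additivity gap \eqref{eq:addgap} is optimal up to $O(\log m)$. By \eqref{eq:up3}, the leading term of \eqref{eq:gap} is optimal up to the factor $\max\{p,1-p\}\geq1/2$. We give four further consequences. In the first three, $R=m\geq2$.

\emph{Attaining the gap $pm$.} Our code loses rate when both uses in a pair receive the same channel. This loss can be removed if the second channel may read more bits. Fix $t\geq1$. Take inputs $(x^0,\dots,x^t)\in\X^{t+1}$ and an environment made of $2t$ copies $E_1,\dots,E_t,E_1',\dots,E_t'$ of $E$. The channel $\N_1'$ applies $\N_1$ with the letter $x^0$ to each $E_s$. The channel $\N_2'$ applies $\N_2$ with the letter $x^s$ to each $E_s'$.

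Thus $\N_1'$ reads $m$ bits. Apart from ignored systems, $\N_b'$ is $\N_b^{\otimes t}$ on a subset of its inputs, so $\ch(\N_b')\leq t\beta$ for $b=1,2$.

Consider $t+1$ uses labelled by $\mathbb Z_{t+1}$, and independent uniform messages $u_0,\dots,u_t\in\X$. In use $i$ the sender enters $(u_i,u_{i+1},\dots,u_{i+t})$. The helper entangles $E_s'$ of use $i$ with $E_s$ of use $i+s$, port by port as before. By \eqref{eq:decode}, the receiver recovers $u_i$ whenever $\N_1'$ acts in use $i$ and $\N_2'$ acts in at least one other use. Hence
\begin{equation}
\ch\big(p\N_1'+(1-p)\N_2'\big)\geq p(1-p^t)m .
\end{equation}
For $t=\lceil\log m/\log(1/p)\rceil$ this gives
\begin{equation}
\Delta_p(\N_1',\N_2')\geq pm-1-t\beta=pm-O_p(\log^2m),
\end{equation}
which matches the bound $\Delta_p\leq pm$ from \eqref{eq:up2}. For example, $\N_1'$ and $\N_2'$ can both have capacity $O(\log^2m)$, while a one percent admixture of $\N_2'$ raises the capacity of $\N_1'$ to at least $0.99m-1$.

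\emph{The potential capacity.} Elkouss and Strelchuk~\cite{ES16} define a potential capacity of $\N$ by maximizing
\begin{equation}
\G_{p,\M}(\N)=\frac{\ch\big(p\N+(1-p)\M\big)-(1-p)\ch(\M)}{p}
\end{equation}
over $p$ and over contextual channels $\M$. By \eqref{eq:up2}, $\G_{p,\M}(\N_1)\leq m$ for every $\M$ with classical terminals. If $m>\beta$, the choice $\M=\N_2$ and $p=\sqrt{\beta/m}$ gives
\begin{equation}
\G_{p,\N_2}(\N_1)\geq(1-p)m-\beta/p=m-2\sqrt{\beta m}.
\end{equation}
So, within this class, a channel of capacity $O(\log m)$ has asymptotically the largest potential capacity that its input allows.

\emph{Arbitrarily small components.} Let $0<\epsilon\leq1$ and $s=\epsilon/\beta$. Let $\cal E$ be the channel that always outputs an erasure flag, and replace $\N_b$ by $(1-s){\cal E}+s\N_b$. Since $\cal E$ reads zero bits, \eqref{eq:up2} shows that both new channels have capacity at most $\epsilon$. On their mixture, our two-use code achieves at least
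\begin{equation}
p(1-p)\,\epsilon^2m/\beta^2,
\end{equation}
which is unbounded in $m$. One cannot take $\epsilon=0$, because a channel with $\ch=0$ reads zero bits.

\emph{Linear growth in all three sizes.} Take instead $R=20$ and $p=1/2$. Then \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:mix} give $\Delta_{1/2}\geq m/8-O(\log m)$, while $\log|\X|$, $\log|\Y|$ and $\log|E|$ are all $O(m)$. At $p=1/2$, the bound \eqref{eq:up3} is therefore of the right order even when the three sizes are limited together.

\section{Discussion}

Non-convexity of the environment-assisted capacity does not require a quantum system to leave the sender or reach the receiver. Entanglement within the noise is enough. It can produce an exponential separation and the largest violation of additivity that the input alphabet permits for classical terminals.

We have not determined the exact constant when both channels are limited to $m$ input bits. For an even mixture the largest gap lies between $m/4-O(\log m)$ and $m/2$. The difference comes from the sender's ignorance of which channel acts, which is what separates a mixture from a tensor product. An erasure code would normally remove such a loss, but our decoder needs the same letter in two uses. It would be interesting to find a pair of channels that cooperate through a general linear code.

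Our bases are obtained by a probabilistic argument, and the dimensions are large. We do not know whether non-convexity with classical terminals occurs for binary inputs or for a qubit environment.

\appendix
\onecolumngrid

\begin{center}\large\textbf{Supplemental Material}\end{center}

\section{Justification of \eqref{eq:overlap} and \eqref{eq:lists}.}
\label{ap:bases}

Uncertainty relations for random bases go back to~\cite{HLSW04}, and norm bounds of the following kind appear in~\cite{ALPZ16}. We include a proof in order to fix the constants. Note that $d\geq2^{32}$ and $K\leq d$.

We use the following result~\cite[Corollary 17]{MM13}. Let $U_1,\dots,U_K$ be independent Haar-random $d\times d$ unitaries. Let $F$ be a real function of them that is $1$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt distances. Then $\Pr[F\geq\Ex F+t]\leq e^{-dt^2/12}$ for all $t>0$.

Put $\ket{e_{y|x}}=U_x\ket y$. For a unit vector $v=(v_x)_x\in(\mathbb C^d)^K$, let $F_v=\|\sum_xU_xv_x\|$. This function is $1$-Lipschitz by the Cauchy--Schwarz inequality. The cross terms in $F_v^2$ have mean zero, so $\Ex F_v\leq(\Ex F_v^2)^{1/2}=1$.

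For each set $T$ of $s\geq1$ pairs $(x,y)$, choose a $(1/d)$-net of the unit vectors supported on $T$, with at most $(3d)^{2s}$ points. For a given $s$ these nets contain at most $(Kd)^s(3d)^{2s}\leq d^{5s}$ points in total. Put $t_s=\sqrt{72s\ln d/d}$. The probability that $F_v\geq1+t_s$ for some $s$ and some corresponding net point is at most $\sum_{s\geq1}d^{5s}d^{-6s}<1$. Fix unitaries for which this does not happen.

On vectors supported on $T$, the linear map $v\mapsto\sum_xU_xv_x$ then has norm at most $(1+t_s)/(1-1/d)$. Since $t_s\leq7.1\sqrt{s\log d/d}$ and $d\geq2^{32}$, this is at most $1+8\sqrt{s\log d/d}$. Multiplying the map by its adjoint gives
\begin{equation}
\label{eq:rip}
\Big\|\sum_{(x,y)\in T}\proj{e_{y|x}}\Big\|\leq\Big(1+\sqrt{\gamma|T|/d}\Big)^2\qquad\text{for every }T.
\end{equation}

If $T$ has two elements, the left-hand side is $1+|\braket{e_{y|x}}{e_{y'|x'}}|$. The overlap is therefore at most $3\sqrt{2\gamma/d}$. This is at most $d^{-1/4}=L^{-2}$, because $1152\log d\leq\sqrt d$ for $d\geq2^{32}$. This proves \eqref{eq:overlap}.

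For \eqref{eq:lists}, include each pair in $T$ independently with probability $w(x,y)$ and average \eqref{eq:rip}. The norm is convex, the right-hand side is concave and increasing in $|T|$, and $\Ex|T|\leq d/\gamma$. The resulting bound is $(1+1)^2=4$.

\section{Justification of \eqref{eq:c1}.}
\label{ap:one}

Fix $n$, a state of the environment and a distribution of $X\in\X^n$. Let $J\in\mathbb Z_R^n$ be the string of chosen ports, which is uniform and independent of $X$. Let $Y\in\mathbb F_d^n$ be the string of outcomes. For $S\subseteq[n]$, write $P_j(y_S|x_S)$ for the distribution of $Y_S$ given $J=j$ and $X=x$. It equals $1$ when $S$ is empty.

\emph{A measure of predictability.} Put $\ell=d/(\gamma R)$. For each $(j,x,y)$ define a probability distribution $\mu$ on the subsets of $[n]$, and its marginals $f_i$, by
\begin{equation}
F(j,x,y)=\sum_{S\subseteq[n]}\ell^{|S|}P_j(y_S|x_S),\qquad
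\mu(S)=\frac{\ell^{|S|}P_j(y_S|x_S)}{F(j,x,y)},\qquad
f_i(j,x,y)=\sum_{S\ni i}\mu(S).
\end{equation}
Fix $i$ and write $F=F_0+F_1$, where $F_1$ collects the sets that contain $i$. Then $F_0\geq1$ does not depend on $y_i$, and no-signalling gives $\sum_{y_i}F_1=\ell F_0$. Since $f_i\leq F_1/F_0$, we have
\begin{equation}
\label{eq:short}
0\leq f_i\leq1,\qquad\sum_{y_i}f_i(j,x,y)\leq\ell .
\end{equation}
Thus $f_i$ is a weighted list of guesses for $y_i$, of total weight at most $\ell$, compiled from $j$, $x$ and the other outcomes.

\emph{The list is usually wrong.} Call a letter $a$ \emph{rare at $i$} if $\Pr[X_i=a]\leq R^{-2}$. Let $g_i=f_i$ if $x_i$ is rare at $i$, and $g_i=0$ otherwise. We claim that
\begin{equation}
\label{eq:mono}
\Ex\,g_i(J,X,Y)\leq5/R .
\end{equation}
The proof assigns different settings to different copies of a system, as in the symmetric-extension argument of~\cite{TDS03}.

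Draw $J$ and $R$ independent copies $X^s$ of $X$, where $s\in\mathbb Z_R$. Define $J^s$ by $J^s_i=J_i$ and $J^s_k=J_k+s$ for $k\neq i$. For every $k\neq i$ and every $s$, measure port $J^s_k$ of use $k$ in the basis $X^s_k$, and call the outcome $Y^s_k$. These ports are all different, so the measurements can be made together. Let $\rho$ be the state in which they leave port $J_i$ of use $i$. Put
\begin{equation}
w_s(y)=g_i\big(J^s,X^s,(y,Y^s_{[n]\setminus\{i\}})\big),\qquad
W_s=\sum_{y\in\mathbb F_d}w_s(y)\bra{e_{y|X_i^s}}\rho\ket{e_{y|X_i^s}}\in[0,1],
\end{equation}
where $y$ is inserted in position $i$. Each $J^s$ is uniform and independent of $X^s$. Averaging over the measurements made for the other values of $s$ does not affect the ports $J^s$. Hence $\Ex W_s=\Ex\,g_i(J,X,Y)$ for every $s$.

Call $s$ repeated if $X_i^s$ is rare at $i$ and equals $X_i^{s'}$ for some $s'\neq s$. The expected number of repeated $s$ is at most $R(R-1)R^{-2}\leq1$. Among the other $s$, those with $w_s\neq0$ have distinct letters $X_i^s$. By \eqref{eq:short} their weights add up to at most $R\ell=d/\gamma$. By \eqref{eq:lists} they contribute at most $4$ to $\sum_sW_s$, whatever $\rho$ is. So $\Ex\sum_sW_s\leq5$, which is \eqref{eq:mono}.

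\emph{From predictability to information.} Let $v_i(a)=1/(2K)$ if $a$ is rare at $i$, and $v_i(a)=1/(2R^2)$ otherwise. Fewer than $R^2$ letters are not rare, so $\sum_av_i(a)\leq1$. Write $v(x_S)=\prod_{i\in S}v_i(x_i)$ and define
\begin{equation}
Q_j(y)=2^{-n}\sum_{S\subseteq[n]}\ \sum_{x'_S}v(x'_S)\,P_j(y_S|x'_S)\,d^{-(n-|S|)} .
\end{equation}
This function does not depend on $x$, and $\sum_yQ_j(y)\leq1$. Positivity of the relative entropy gives
\begin{equation}
\label{eq:radius}
I(X;JY)=I(X;Y|J)\leq\Ex\log\frac{P_J(Y|X)}{Q_J(Y)} .
\end{equation}

Given $x$, keep only the terms with $x'_S=x_S$ in $Q_j$. Using $d\geq\ell$ and then $F(j,x,y)\geq\ell^nP_j(y|x)$, we find
\begin{equation}
Q_j(y)\geq(2d)^{-n}F(j,x,y)\sum_S\mu(S)v(x_S)\geq(2\gamma R)^{-n}P_j(y|x)\sum_S\mu(S)v(x_S).
\end{equation}
Jensen's inequality for the average over $\mu$ now yields
\begin{equation}
\log\frac{P_j(y|x)}{Q_j(y)}\leq n\log(2\gamma R)+\sum_if_i\log\frac1{v_i(x_i)}
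\leq n\log(2\gamma R)+n\log(2R^2)+m\sum_ig_i .
\end{equation}
Together with \eqref{eq:mono} and \eqref{eq:radius}, this shows that $I(X;JY)\leq n[\log(4\gamma R^3)+5m/R]$. Substituting $\gamma=512R(m+1)$ gives \eqref{eq:c1}.

\section{Justification of \eqref{eq:c2}.}
\label{ap:two}

Put $b=R\log L=R^2(m+1)$ and $\lambda=b^2$. Since $8\leq b\leq L$, the number $\alpha=\log b/\log L$ lies in $(0,1]$, and $L^\alpha=b$. We call a random string $X$ \emph{spread} if
\begin{equation}
\Pr[X_V=x_V]\leq\lambda^{-|V|}\qquad\text{for all sets of positions $V$ and all $x_V$.}
\end{equation}
Every substring of a spread string is spread. We first treat spread inputs and then remove this restriction.

\emph{An uncertainty relation for spread strings.} Let $X\in\X^u$ be spread. Take $u$ ports in any joint state, and measure port $i$ in the conjugate basis selected by $X_i$. We claim that the outcome $Y$ satisfies
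\begin{equation}
\label{eq:renyi}
\Ex\,P(Y|X)^\alpha=\Ex\sum_yP(y|X)^{1+\alpha}\leq\big(L^{-2\alpha}+\lambda^{-1}\big)^u=(2/b^2)^u .
\end{equation}
The proof combines the interpolation used by Maassen and Uffink~\cite{MU88} with the duality argument of Tomas~\cite{T75}.

The middle expression is convex in the state, so we may take a pure state $\ket\psi$. For strings $x$ and $y$, let $\ket{\bar e_{y|x}}$ be the product of the corresponding basis vectors. Put $q=2+2\alpha$ and $1/q'=1-1/q$. By duality,
\begin{equation}
\label{eq:dual}
\Big(\Ex\sum_y|\braket{\bar e_{y|X}}{\psi}|^q\Big)^{1/q}\leq\max_f\Big\|\Ex\sum_yf_X(y)\ket{\bar e_{y|X}}\Big\| .
\end{equation}
The maximum is over families of complex vectors $f_x$ whose norms $\phi(x)=\|f_x\|_{q'}$ satisfy $\Ex\,\phi(X)^{q'}=1$.

Let $\delta(x,x')$ be the number of positions in which $x$ and $x'$ differ. The matrix $G_{xx'}=(\braket{\bar e_{y|x}}{\bar e_{y'|x'}})_{y,y'}$ is unitary, and by \eqref{eq:overlap} its entries have modulus at most $L^{-2\delta(x,x')}$. These two facts bound its norms from $\ell_2$ to $\ell_2$ and from $\ell_1$ to $\ell_\infty$. The Riesz--Thorin theorem gives
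\begin{equation}
\|G_{xx'}\|_{q'\to q}\leq L^{-2\delta(x,x')(1-2/q)}=k(x,x')^{2/q},\qquad\text{where }k(x,x')=L^{-2\alpha\delta(x,x')}.
\end{equation}
Let $X'$ be an independent copy of $X$. Expanding a product and using that $X'$ is spread, we get for every $x$
\begin{equation}
\Ex\,k(x,X')\leq\Ex\prod_{i=1}^u\big(L^{-2\alpha}+\mathbf 1[X'_i=x_i]\big)\leq\big(L^{-2\alpha}+\lambda^{-1}\big)^u=:M .
\end{equation}
Write $k=k(X,X')$, $\phi=\phi(X)$ and $\phi'=\phi(X')$. The square of the norm in \eqref{eq:dual} is
\begin{equation}
\Ex\langle f_X,G_{XX'}f_{X'}\rangle\leq\Ex\big[k^{2/q}\phi\phi'\big]
=\Ex\Big[\big(k\phi^{q'}\big)^{1/q}\big(k\phi'^{\,q'}\big)^{1/q}\big(\phi^{q'}\phi'^{\,q'}\big)^{1-2/q}\Big]\leq M^{2/q},
\end{equation}
by H\"older's inequality and the symmetry of $k$. Raising \eqref{eq:dual} to the power $q$ proves \eqref{eq:renyi}.

\emph{Hashing.} Consider $n$ uses of $\N_2$ with any state of the environment and a spread input $X$. Let $Y$, $A$ and $Z$ be the arrays of raw outcomes, seeds and hashed outputs, indexed by the $nR$ ports. The seeds are independent of $(X,Y)$. We argue as in privacy amplification with R\'enyi entropies~\cite{H11}, keeping track of the separate seeds. First,
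\begin{equation}
I(X;AZ)=I(X;Z|A)\leq nRm-H(Z|XA)=\Ex\log\Big(K^{nR}\sum_{y'}P(y'|X)\,\mathbf 1[h_A(y')=h_A(Y)]\Big),
\end{equation}
where $h_A$ acts port by port. By Jensen's inequality we can move the average over $A$ inside the logarithm. By \eqref{eq:hash}, an array $y'$ that agrees with $Y$ exactly on the set of ports $T$ then contributes $K^{|T|}P(y'|X)$. Hence
\begin{equation}
I(X;AZ)\leq\Ex\log\sum_{T\subseteq[n]\times\mathbb Z_R}K^{|T|}P(Y_T|X).
\end{equation}

Call a set of ports \emph{thin} if it contains at most one port of each use. Map $T$ to the thin set $T'$ that keeps the first port of $T$ in each use that $T$ meets. Then $P(Y_T|X)\leq P(Y_{T'}|X)$ and $|T|\leq R|T'|$, and each $T'$ has at most $2^{R|T'|}$ preimages. The last sum is therefore at most $\sum_{T\text{ thin}}L^{|T|}P(Y_T|X)$.

Now use the inequality $(\sum_ic_i)^\alpha\leq\sum_ic_i^\alpha$ for $c_i\geq0$, followed by Jensen's inequality. There are $\binom nuR^u$ thin sets of size $u$, and \eqref{eq:renyi} applies to each of them. We obtain
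\begin{equation}
\label{eq:spread}
I(X;AZ)\leq\frac1\alpha\log\sum_{T\text{ thin}}b^{|T|}\,\Ex\,P(Y_T|X)^\alpha
\leq\frac n\alpha\log\Big(1+\frac{2R}b\Big)\leq\frac{2n\log e}{\log b}\leq n .
\end{equation}

\emph{Arbitrary inputs.} Let $X\in\X^n$ have any distribution. We split its support by the density-restoring partition of~\cite{GPW17}. Let $\Omega_1$ be the support. Given a non-empty $\Omega_t$, choose a maximal set $V\subseteq[n]$ for which some string $\xi$ satisfies
\begin{equation}
\Pr[X_V=\xi\mid X\in\Omega_t]\geq\lambda^{-|V|}.
\end{equation}
The empty set has this property, so a maximal one exists. Cell $t$ consists of the $x\in\Omega_t$ with $x_V=\xi$, and $\Omega_{t+1}$ is the rest of $\Omega_t$. By maximality, $X_{[n]\setminus V}$ is spread conditionally on this cell.

Let $\tau$ be the index of the cell that contains $X$. Each step removes at least a fraction $\lambda^{-n}$ of the remaining probability, so $\Ex\tau\leq\lambda^n$. Among distributions on the positive integers with a given mean, the geometric one has the largest entropy. Therefore $H(\tau)\leq\log(e\,\Ex\tau)\leq n\log\lambda+\log e$.

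Within a cell $X_V$ is constant. By no-signalling, the outputs of the uses in $V$ are then independent of $X$. Given these outputs, the other uses have a fixed state of the environment and a spread input, so \eqref{eq:spread} applies to them. Consequently
\begin{equation}
I(X;AZ)\leq H(\tau)+I(X;AZ|\tau)\leq n\log\lambda+\log e+n .
\end{equation}
Dividing by $n$ and letting $n\to\infty$ gives $\ch(\N_2)\leq\log\lambda+1$, which is \eqref{eq:c2}.

\section{Justification of \eqref{eq:up1}, \eqref{eq:up2} and \eqref{eq:up3}.}
\label{ap:up}

Suppose that $\M_1$ acts in a fixed set of uses $S$ and $\M_2$ acts in its complement $T$. Let $D$ record which measurements the input selects in $S$. If $\M_1$ reads $m$ bits, then $H(D)\leq|S|m$. By no-signalling, $Y_S$ is independent of $X$ given $D$, and the uses in $T$ act on a state determined by $(D,Y_S)$. Using \eqref{eq:cap}, we obtain
\begin{equation}
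\label{eq:patt1}
I(X;Y)\leq H(D)+I(X;Y_T|DY_S)\leq|S|m+|T|\,\ch(\M_2).
\end{equation}
The choice $|S|=|T|$ gives \eqref{eq:up1}.

In $n$ uses of the mixture, the set $S$ is random and independent of $X$, with $\Ex|S|=pn$. Revealing it to the receiver cannot decrease the mutual information. Averaging \eqref{eq:patt1} over $S$ therefore gives \eqref{eq:up2}, and in particular $\Delta_p\leq p\log|\X|$.

For fixed $S$, subadditivity of $H(Y)$ also gives
\begin{equation}
I(X;Y)\leq I(X;Y_S)+I(X;Y_T)+I(Y_S;Y_T|X)\leq|S|\,\ch(\M_1)+|T|\,\ch(\M_2)+I(Y_S;Y_T|X).
\end{equation}
The last term is at most $|S|\log|\Y|$. For each value of $X$, the outcome $Y_T$ prepares an ensemble of states on $E^{\otimes|S|}$, and $Y_S$ is obtained by measuring it. By Holevo's bound, the last term is also at most $|S|\log|E|$. Averaging over $S$ yields $\Delta_p\leq p\log\min\{|\Y|,|E|\}$. Exchanging the roles of the two channels completes the proof of \eqref{eq:up3}.

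\end{document}
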